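# A Short Proof of the Recovery Guarantee for Quadratic Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a quadratic tensor, whose entries are linear combinations of inner products between embedding vectors. Zhang, Sharan, Charikar and Liang proved that every local minimum of a regularized least squares objective recovers such a tensor from a nearly linear number of entries. We give a short proof of their theorem that quotes only Hoeffding's inequality. The main step averages the second-order optimality condition over a Gaussian direction, which bounds the training error directly. The proof covers the original objective and regularization weights, needs no random perturbation, and removes a logarithmic factor from the sample size. With different weights, it also gives recovery at a search rank independent of the dimension, answering a question of the same authors.

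## 1 Introduction

Tensor completion asks for the unobserved entries of a multiway array. In tag recommendation [14] and knowledge base completion [3], a successful approach is to assign a vector to each index and to model an entry as a quadratic function of the three vectors involved. These vectors are usually fitted by local search on a non-convex loss. One would therefore like a guarantee that holds at every local minimum.

Zhang, Sharan, Charikar and Liang [17] proved such a guarantee in two stages. They first show that local minima are global. This uses a random perturbation of the objective, a dimension count for a set of exceptional matrices, and a theorem on rank-deficient local minima [1]. They then bound the generalization error. This uses symmetrization, the contraction principle, a spectral norm estimate for sparse random matrices [5], and concentration of a supremum. We know of no other proof of their theorem.

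In this work we observe that recovery only requires the objective to be *small* at a local minimum, and that this follows from a direct computation.

**Main Results.** Let $T^\star$ be a $d\times d\times d$ quadratic tensor whose factors have $r$ columns. We observe $m$ uniformly random entries and fit factors with $R$ columns, using the objective of [17], which is displayed in (1) below.

**Theorem 1.** *Suppose that the rows of the factors of $T^\star$ have norm at most $\sqrt{\mu r/d}$. Let $m\ge d\mu^4r^4/\varepsilon^2$ and $R\ge\max\{\sqrt d,\ \mu^2r^2/\varepsilon\}$. For suitable regularization weights, with probability at least $1-e^{-d}$, the tensor $\hat T$ given by any local minimum satisfies*

$$\frac1{d^3}\|\hat T-T^\star\|_F^2\lesssim\frac{\varepsilon}{d^2}.$$

The conclusion is that of [17], and the requirements on $m$ and $R$ are weaker. The proof has two lemmas. The first bounds the objective at a local minimum by differentiating its three terms. The second passes from observed entries to all entries by a union bound over sign matrices. It uses Grothendieck's inequality with a crude constant, which we prove in a paragraph. None of the tools listed above is needed.

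**Notations.** We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. Matrices carry the trace inner product. The norms $\|\cdot\|_F$ and $\|\cdot\|_1$ are the entrywise $\ell_2$ and $\ell_1$ norms. The rows of $U,U^\star,V$ are $u_a,u_a^\star,v_a$. Constants hidden by $\lesssim$ depend only on the fixed $3\times3$ kernel of the model.

**Organization.** Section 2 describes the model, and Section 3 credits the ideas we use. Section 4 proves the theorem, with the generalization lemma proved in Appendix A. Appendix B treats dimension-free rank and is not needed for the main theorem.

## 2 Preliminaries

Fix a symmetric kernel $K\in\mathbb R^{3\times3}$, and let $\beta=\|K\|_1$. For $t=(i,j,k)\in[d]^3$, form the $3d\times3d$ matrix $A_t$ by placing $K$ in rows and columns $i,\ d+j,\ 2d+k$, with zeros elsewhere. Thus $A_t$ is symmetric and $\|A_t\|_1=\beta$.

Stack the three true factor matrices into $U^\star\in\mathbb R^{3d\times r}$, and let $X^\star=U^\star U^{\star\top}$. The quadratic tensor with these factors is

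$$T^\star_t=\langle A_t,X^\star\rangle,\qquad t\in[d]^3.$$

**Example.** The kernel $K=\frac12(\mathbf 1\mathbf 1^\top-I)$ gives the pairwise interaction model [14]. The kernel $K=ww^\top$ with $w=(1,1,-1)^\top$ gives the translational embedding model [3].

A candidate $U\in\mathbb R^{3d\times R}$ predicts $\hat T_t=\langle A_t,UU^\top\rangle$. Let $\Omega\subseteq[d]^3$ be the set of $m$ observed positions. The residuals, the training error and the recovery error are

$$\delta_t=\langle A_t,UU^\top-X^\star\rangle,\qquad L_\Omega(U)=\frac1m\sum_{t\in\Omega}\delta_t^2,\qquad L(U)=\frac1{d^3}\sum_{t\in[d]^3}\delta_t^2 .$$

## 3 Related Work

We begin with the landscape of low-rank problems. The perturbation and dimension count in [17] follow Boumal, Voroninski and Bandeira [4] and Du and Lee [7]. A second line of work settles for approximate optimality. Extending a note of Montanari, Mei, Misiakiewicz, Montanari and Oliveira [13] showed that rank-$R$ local optima of the MaxCut relaxation are within an $O(1/R)$ relative gap of its value. We borrow their device of testing the Hessian on a Gaussian projection of the target solution.

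For least squares, McRae [12, Lemma 1] bounds the residual at second-order critical points by a term that decays with the search rank, assuming positive semidefinite measurement matrices. Our Lemma 3 is an inequality of the same kind. It allows indefinite $A_t$ and also controls the row penalty. That penalty comes from Ge, Lee and Ma [8], as does the longest-row argument in Appendix B.

We turn to generalization. Srebro and Shraibman [15] used Grothendieck's inequality to reduce matrices with bounded factor rows to rank-one sign matrices. Heiman, Schechtman and Shraibman [10] applied this reduction to the squared error in matrix completion, and Harris and Zhu [9] extended it to tensors. Lemma 4 adapts their argument to quadratic tensors. The truncation proof of Grothendieck's inequality that we include is classical; see [2], [6, Chapter 1] and [16, Section 3.5].

## 4 Recovery Guarantees

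The objective of [17], in its stacked form, is

$$f(U)=L_\Omega(U)+\langle\lambda_1I+C,\,UU^\top\rangle+\lambda_2\sum_{a=1}^{3d}\big(\|u_a\|-\sqrt\alpha\big)_+^4,\qquad U\in\mathbb R^{3d\times R},\tag{1}$$

where $0\preceq C\preceq\lambda_1I$. The matrix $C$ is random in [17]. Here it is arbitrary, and it may be zero. All three terms are nonnegative and twice continuously differentiable. The only properties of a local minimum that we use are $\nabla f(U)=0$ and $\nabla^2f(U)\succeq0$.

**Theorem 2 (Restatement).** *Let $\alpha,\varepsilon>0$, and suppose that every row of $U^\star$ has norm at most $\sqrt\alpha$. Let $\Omega$ be a uniformly random $m$-element subset of $[d]^3$, and assume*

$$m\ge d/\varepsilon^2,\qquad R\ge\max\{\sqrt d,\ 1/\varepsilon\},\qquad 0\le\lambda_1\le\alpha\varepsilon/d,\qquad\lambda_2=2\varepsilon .$$

*With probability at least $1-e^{-d}$, for every $0\preceq C\preceq\lambda_1I$, every local minimum of $f$ satisfies*

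$$\frac1{d^3}\|\hat T-T^\star\|_F^2\lesssim\alpha^2\varepsilon .$$

Theorem 1 is the case $\alpha=\mu r/d$, with $\varepsilon/(\mu r)^2$ in place of $\varepsilon$.

The theorem of [17] asserts error $O(\alpha^2\varepsilon_0)$ when $m\gtrsim d(\log d)/\varepsilon_0^2$ and $R\ge\sqrt{2m+2d}$. To obtain it, take $\varepsilon=\sqrt{d/m}\lesssim\varepsilon_0$ and note that $\sqrt{2m+2d}\ge\max\{\sqrt d,\sqrt{m/d}\}$. Theorem 2 then allows $\lambda_1=\alpha/\sqrt{dm}$ and $\lambda_2=2\sqrt{d/m}$, which are exactly the weights chosen in [17].

**Proof overview.** Let $V$ be a centered random matrix with $\mathbb E\,VV^\top=X^\star$. The expected Gram matrix of $U\cos\theta+V\sin\theta$ is $UU^\top\cos^2\theta+X^\star\sin^2\theta$. On average, this curve moves straight toward the truth. At a local minimum, the second derivative of $f$ along it is nonnegative, and computing that derivative bounds $f(U)$. A bound on $f(U)$ controls both the training error and the row norms. Bounded rows in turn imply generalization.

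From now on we assume $\alpha=1$. This loses nothing: dividing $U,U^\star$ by $\sqrt\alpha$ and $\lambda_1,C$ by $\alpha$ gives the problem with $\alpha=1$, and divides $f$ and $L$ by $\alpha^2$. We write $\rho=\max_a\|u_a\|$.

**Local optimality.** The first lemma holds for every $\Omega$, every $R\ge1$ and all $\lambda_1,\lambda_2\ge0$.

**Lemma 3.** *Every local minimum $U$ of $f$ satisfies*

$$f(U)\le\frac{4\beta^2\rho^2}{R}+6d\lambda_1+\frac{27d\lambda_2}{R^2}.$$

*Proof.* Let $V=U^\star G$, where $G\in\mathbb R^{r\times R}$ has independent $N(0,1/R)$ entries. Then $\mathbb E\,VV^\top=X^\star$, and the row $v_a$ has covariance $\|u_a^\star\|^2I/R\preceq I/R$. For a function $\phi$ of $U$, define

$$\mathcal D\phi=\mathbb E\,\nabla^2\phi(U)[V,V]-\langle\nabla\phi(U),U\rangle .$$

Local optimality gives $\mathcal Df\ge0$. For any symmetric matrix $M$,

$$\mathcal D\langle M,UU^\top\rangle=2\langle M,X^\star-UU^\top\rangle.\tag{2}$$

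We apply $\mathcal D$ to the three terms of $f$.

*Squared loss.* By (2), $\mathcal D\delta_t=-2\delta_t$. Since $\nabla\delta_t=2A_tU$, the chain rule gives

$$\mathcal D(\delta_t^2)=-4\delta_t^2+8\,\mathbb E\langle A_tU,V\rangle^2\le-2\delta_t^2+\frac{8\beta^2\rho^2}{R}.$$

The inequality holds because $\langle A_tU,V\rangle=\sum_{a,b}(A_t)_{ab}\langle u_b,v_a\rangle$, and each $\langle u_b,v_a\rangle$ has $L^2$ norm at most $\rho/\sqrt R$.

*Weight decay.* Let $P=\lambda_1I+C\preceq2\lambda_1I$. By (2) and $\operatorname{tr}X^\star\le3d$,

$$\mathcal D\langle P,UU^\top\rangle\le-2\langle P,UU^\top\rangle+12d\lambda_1 .$$

*Row penalty.* Let $h=(\|u_a\|-1)_+$. As a function of $u_a$, the Hessian of $h^4$ has one radial eigenvalue $12h^2$ and $R-1$ tangential eigenvalues $4h^3/(1+h)\le4h^3$. Also $\langle\nabla h^4,u_a\rangle=4h^3(1+h)$. Hence

$$\mathcal D(h^4)\le\frac{12h^2}{R}+4h^3-4h^3(1+h)=\frac{12h^2}{R}-4h^4\le-2h^4+\frac{18}{R^2},$$

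where the last step is $2(h^2-3/R)^2\ge0$.

Summing these bounds with their weights in (1) yields

$$0\le\mathcal Df\le-2f(U)+\frac{8\beta^2\rho^2}{R}+12d\lambda_1+\frac{54d\lambda_2}{R^2}.\qquad\square$$

**Generalization.** The second lemma does not involve optimality. Its proof is in Appendix A.

**Lemma 4.** *With probability at least $1-e^{-d}$ over $\Omega$, every $U$ satisfies*

$$|L(U)-L_\Omega(U)|\le320\,\beta^2(\rho^2+1)^2\sqrt{d/m}.$$

*Proof of Theorem 2.* Let $U$ be a local minimum. Bound $f(U)$ below by the penalty on the longest row, and above by Lemma 3 and the assumptions on $R,\lambda_1,\lambda_2$:

$$2\varepsilon(\rho-1)_+^4\le f(U)\le\varepsilon\,(4\beta^2\rho^2+60).$$

After cancelling $\varepsilon$, the left side is quartic in $\rho$ and the right side is quadratic, so $\rho\lesssim1$. The upper bound then gives $L_\Omega(U)\le f(U)\lesssim\varepsilon$. On the event of Lemma 4, we conclude that $L(U)\lesssim\varepsilon+\sqrt{d/m}\le2\varepsilon$. $\square$

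**Discussions.** The proof places every local minimum within $O(\alpha^2\varepsilon)$ of the optimal value, because $f\ge0$. It neither uses nor proves the intermediate lemma of [17] that local minima are exactly global. This is why the randomness of $C$ plays no role.

Zhang et al. ask whether a rank of $\tilde O(\mathrm{poly}(r))$ suffices for recovery, and they suggest an approach through the rigidity of random matrices. In our proof, the condition $R\ge\sqrt d$ serves only to absorb the term $d\lambda_2/R^2$. Smaller weights remove it.

**Theorem 5.** *Let $U^\star$ and $\Omega$ be as in Theorem 2, with any $\alpha>0$, and let $0<\varepsilon\le1$. Replace the assumptions on the parameters by*

$$m\ge d\max\{\log d,\ \varepsilon^{-2}\},\qquad R\ge1/\varepsilon,\qquad0\le\lambda_1\le\alpha\varepsilon d^{-3/2},\qquad\lambda_2=(80\beta^2+3)/d .$$

*Then the conclusion of Theorem 2 holds with probability at least $1-e^{-d}-3d^{-2}$.*

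In the scaling of Theorem 1, the rank $R=\lceil\mu^2r^2/\varepsilon\rceil$ is therefore enough, with no more samples than [17] requires. The proof is in Appendix B.

## 5 Conclusions and Future Work

Recovery of quadratic tensors at all local minima follows from one averaged second derivative and one union bound. The same two steps give recovery at a rank that does not grow with the dimension.

The rank in Theorem 5 still grows with the desired accuracy. It would be interesting to know when a rank depending only on $\mu$ and $r$ permits exact recovery. Our analysis also leaves open the convergence rate of alternating least squares on this objective.

## Appendix A: Proof of Lemma 4

We quote one result, which holds for sampling with or without replacement.

**Fact 6 (Hoeffding [11, Theorem 2 and Section 6]).** *Draw $m$ items uniformly from a finite list of numbers in $[-b,b]$. For $s>0$, their mean differs from the mean of the list by more than $bs$ with probability at most $2e^{-ms^2/2}$.*

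Let $n=3d$, and let $\mathcal S=\{xy^\top:x,y\in\{\pm1\}^n\}$ be the set of rank-one sign matrices.

**Proposition 7 (Grothendieck's inequality).** *Let $\ell$ be a linear functional on $\mathbb R^{n\times n}$, and let $\gamma=\max_{S\in\mathcal S}|\ell(S)|$. If $M_{ab}=\langle x_a,y_b\rangle$ for vectors $x_a,y_b$ in the unit ball of a real Hilbert space, then $|\ell(M)|\le8\gamma$.*

*Proof.* Let $\Gamma$ be the supremum of $|\ell(M)|$ over all such $M$. It is finite because $|M_{ab}|\le1$. Given $M$, take a standard Gaussian vector $g$ in the span of the $x_a,y_b$, and put $\xi_a=\langle x_a,g\rangle$ and $\zeta_b=\langle y_b,g\rangle$. Let a bar denote clipping each coordinate to $[-2,2]$. Then

$$M=\mathbb E\,\xi\zeta^\top=\mathbb E\,\bar\xi\bar\zeta^\top+\mathbb E\,(\xi-\bar\xi)\zeta^\top+\mathbb E\,\bar\xi(\zeta-\bar\zeta)^\top .$$

The first term lies in $4\operatorname{conv}\mathcal S$, so it contributes at most $4\gamma$ to $|\ell(M)|$. Since $(|z|-2)_+\le z^2/8$ and $\mathbb E\,\xi_a^4\le3$, we have $\|\xi_a-\bar\xi_a\|_{L^2}\le\sqrt3/8<1/4$, and likewise for $\zeta_b$. So each of the other two terms is a matrix of inner products in $L^2$ between vectors of norm at most $1/4$ and vectors of norm at most $1$. Each therefore contributes at most $\Gamma/4$. Thus $\Gamma\le4\gamma+\Gamma/2$. $\square$

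*Proof of Lemma 4.* Define the bilinear form

$$B(M,N)=\frac1{d^3}\sum_{t\in[d]^3}\langle A_t,M\rangle\langle A_t,N\rangle-\frac1m\sum_{t\in\Omega}\langle A_t,M\rangle\langle A_t,N\rangle .$$

With $\Delta=UU^\top-X^\star$, we have $L(U)-L_\Omega(U)=B(\Delta,\Delta)$. The rows of $U$ and $U^\star$ have norms at most $\rho$ and $1$. Hence Proposition 7 gives $|\ell(\Delta)|\le8(\rho^2+1)\max_{S\in\mathcal S}|\ell(S)|$ for every linear functional $\ell$. Applying this to each argument of $B$ in turn,

$$|B(\Delta,\Delta)|\le64(\rho^2+1)^2\max_{S,S'\in\mathcal S}|B(S,S')| .$$

The maximum does not depend on $U$, and it ranges over at most $2^{12d}$ pairs. For each pair, $|\langle A_t,S\rangle\langle A_t,S'\rangle|\le\beta^2$ for all $t$. By Fact 6 and a union bound, the maximum exceeds $5\beta^2\sqrt{d/m}$ with probability at most $2^{12d}\cdot2e^{-25d/2}\le e^{-d}$. $\square$

## Appendix B: Proof of Theorem 5

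Rescale to $\alpha=1$ as before. The only new step is to bound $\rho$ from the first-order condition.

Let $N_a$ be the number of triples $(i,j,k)\in\Omega$ that involve row $a$, meaning $a\in\{i,\ d+j,\ 2d+k\}$. The exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement [11, Theorem 4]. Therefore

$$\mathbb E\,e^{N_a}\le\big(1+(e-1)/d\big)^m\le e^{2m/d}.$$

Markov's inequality gives $\Pr[N_a>5m/d]\le e^{-3m/d}\le d^{-3}$. So with probability at least $1-3d^{-2}$, we have $N_a\le5m/d$ for every $a$. Assume this event and the event of Lemma 4.

Let $U$ be a local minimum, and suppose that its longest row $u_a$ has norm $\rho\ge2$. Let $W$ agree with $U$ in row $a$ and vanish elsewhere. Then

$$0=\langle\nabla f(U),W\rangle=\frac4m\sum_{t\in\Omega}\delta_t\langle A_tU,W\rangle+2\langle CU,W\rangle+2\lambda_1\rho^2+4\lambda_2\rho(\rho-1)^3 .$$

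We bound the terms on the right from below.

- We have $|\delta_t|\le2\beta\rho^2$ and $|\langle A_tU,W\rangle|\le\beta\rho^2$, and the latter vanishes unless $t$ involves row $a$. So the first term is at least $-40\beta^2\rho^4/d$.
- The second term is at least $-2\lambda_1\|U\|_F\|W\|_F\ge-2\sqrt3\,\rho^2/d\ge-\rho^4/d$.
- The third term is nonnegative.
- The fourth term is at least $\lambda_2\rho^4/2=(40\beta^2+\tfrac32)\rho^4/d$.

The sum is positive, a contradiction. Hence $\rho<2$, and Lemma 3 gives

$$L_\Omega(U)\le f(U)\le\frac{16\beta^2}{R}+6\varepsilon+\frac{27(80\beta^2+3)}{R^2}\lesssim\varepsilon .$$

Lemma 4 now yields $L(U)\lesssim\varepsilon$. $\square$
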